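# Exact Euclidean Adversarial Training of Kernel Machines at the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of kernel classifiers, including those learned from similar, dissimilar and unlabeled (SDU) data, is usually made tractable by moving the attack to feature space. This changes the problem, and the result can be far from the robust optimum. We solve the original problem for the Gaussian kernel and Euclidean attacks. For a norm bound $B$, attack radius $\epsilon$ and accuracy $\alpha$, let $\kappa=B\min\{1,\epsilon\}^3/\alpha$. Our algorithm comes within $\alpha$ of the globally optimal robust risk, from SDU data alone, in time $\mathrm{poly}(d)\exp(\tilde O(1+\kappa))$. Assuming the subexponential hardness of tensor PCA, no smaller power of $\kappa$ suffices. The main step is a general theorem: a polynomial can be maximized on the sphere, up to $\delta$ times its coefficient norm, in time exponential in $\tilde O(1/\delta)$. To our knowledge the best previous exponent was $\tilde O(1/\delta^2)$, even for the tensor spectral norm and the best separable state problem.

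## 1 INTRODUCTION

Class labels can be expensive or sensitive, while it is often easy to ask whether two examples belong to the same class. SDU learning (Shimada et al., 2021) trains a classifier from such answers and from unlabeled points. Fan et al. (2024) asked how to make this classifier robust to adversarial samples when it is a kernel machine.

The obstacle is the inner maximization of adversarial training, a non-concave problem in the input dimension $d$. Fan et al. avoid it by enclosing the image of the attack ball in a feature-space ball, following Xu et al. (2009). They prove convergence to a stationary point of the resulting objective. However, that objective can be minimized by the zero function on data that a kernel machine classifies with no robust loss (Section 3.1). This leaves a basic question: what does it cost to train against the actual adversary?

Near any point, a Gaussian kernel machine is described by a polynomial whose coefficient norm is at most its RKHS norm. We are thus led to a classical task, maximizing a polynomial on the sphere with error $\delta$ times its coefficient norm. Known methods search over at least about $1/\delta^2$ coordinates (de la Vega et al., 2005; Shi and Wu, 2012; Bakshi et al., 2025), and that many coordinates can indeed affect the value. We show that an exponential search in only about $1/\delta$ parameters is needed. Convex optimization handles the rest. Table 1 compares the approaches.

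**Table 1:** Solving the inner problem to error $\delta$, with $\kappa=B\min\{1,\epsilon\}^3/\delta\ge1$. Polynomial factors are omitted. The third row is what the earlier technique gives when applied to expansion (4).

| Method | Error | Time |
|---|---|---|
| Feature-space ball | up to order $B\min\{1,\epsilon\}$ | polynomial |
| Grid search | $\delta$ | $\exp(\tilde O(d))$ |
| Spectral truncation and a net | $\delta$ | $\exp(\tilde O(\kappa^2))$ |
| **Theorem 2** | $\delta$ | $\exp(\tilde O(\kappa))$ |

This paper makes three contributions.

1. We lower the exponent for additive polynomial optimization on the sphere from $1/\delta^2$ to $1/\delta$, up to logarithms (Theorem 1 and Corollary 1).
2. We solve the inner maximization for every dimension and radius, and obtain globally optimal adversarial training from SDU data (Theorems 2 and 3). The radius is not reduced, and the data need not be separable.
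3. We show that the exponent is optimal for all three problems, assuming the subexponential hardness of tensor PCA (Theorem 4). This covers training algorithms that never solve the inner problem.

## 2 PRELIMINARY

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. Running times count real arithmetic operations, with elementary functions, eigendecompositions and Gaussian sampling available.

### 2.1 Problem Setting of SDU Learning

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$, $d\ge2$, have class-conditional laws $p_\pm$ and known priors $\pi_\pm$, with $\pi_c=\pi_+-\pi_-\ne0$. Put $\pi_S=\pi_+^2+\pi_-^2$ and $\pi_D=2\pi_+\pi_-$. A point of a similar pair, a point of a dissimilar pair and an unlabeled point have the laws
$$x_S\sim\frac{\pi_+^2p_++\pi_-^2p_-}{\pi_S},\qquad x_D\sim\frac{p_++p_-}{2},\qquad x_U\sim\pi_+p_++\pi_-p_-.$$
The learner draws such points independently and sees no labels.

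### 2.2 Objective of SDU Learning

Fix $\gamma\in[0,1]$, and let $\gamma_1=\pi_++\pi_-\gamma$ and $\gamma_2=\pi_+\gamma+\pi_-$. For a bounded function $\varphi(x,y)$, define
$$\begin{aligned}\mathcal U[\varphi]={}&\frac{\pi_S(1-\gamma)}{\pi_c}\big[\pi_+\varphi(x_S,1)-\pi_-\varphi(x_S,-1)\big]+\frac{\pi_D}{\pi_c}\big[\gamma_1\varphi(x_D,-1)-\gamma_2\varphi(x_D,1)\big]\\&+\frac{\gamma}{\pi_c}\big[\pi_+\varphi(x_U,1)-\pi_-\varphi(x_U,-1)\big].\end{aligned}$$
Substituting the three laws gives the identity of Shimada et al. (2021):
$$\mathbb E\,\mathcal U[\varphi]=\mathbb E_{(x,y)}\varphi(x,y).\tag{1}$$
The absolute values of the six weights sum to $(1+2\gamma\pi_D)/|\pi_c|\le2/|\pi_c|$.

## 3 PROPOSED METHOD

### 3.1 Adversarial Training for SDU Learning

Let $\mathcal H$ be the RKHS of $k(x,x')=e^{-\|x-x'\|^2/2}$. Other bandwidths reduce to this one by rescaling the inputs and the radius. Every $f\in\mathcal H$ is bounded by $\|f\|_{\mathcal H}$ and is $\|f\|_{\mathcal H}$-Lipschitz. Our objective is
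$$\min_{\|f\|_{\mathcal H}\le B}R_\epsilon(f),\qquad R_\epsilon(f)=\mathbb E_{(x,y)}\max_{\|z-x\|\le\epsilon}\ell(yf(z)).\tag{2}$$
By (1), $R_\epsilon$ is the minimax SDU risk before any relaxation.

The feature-space relaxation replaces the maximum by $\ell(yf(x)-\epsilon'\|f\|_{\mathcal H})$, where $\epsilon'^2=2-2e^{-\epsilon^2/2}$. For the hinge loss, the relaxed risk is at least
$$1+\big(\epsilon'-\|\mathbb E\,yk(x,\cdot)\|_{\mathcal H}\big)\|f\|_{\mathcal H}.\tag{3}$$
Take $m>2/\epsilon'^2$ equally likely labeled points that are sufficiently far apart. Then $\|\mathbb E\,yk(x,\cdot)\|^2_{\mathcal H}\le2/m$, so $f=0$ is the only relaxed minimizer. Yet $2e^{\epsilon^2/2}\sum_iy_ik(x_i,\cdot)$ has zero robust risk.

### 3.2 Primary Results from the Kernel Perspective

For $f=\sum_ia_ik(x_i,\cdot)$ and any center $c$, expanding the exponential gives
$$f(c+h)=e^{-\|h\|^2/2}\sum_{j\ge0}\frac{\langle F_j,h^{\otimes j}\rangle}{\sqrt{j!}},\qquad F_j=\sum_ia_ie^{-\|x_i-c\|^2/2}\frac{(x_i-c)^{\otimes j}}{\sqrt{j!}}.\tag{4}$$
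Moreover $\sum_j\|F_j\|^2=\|f\|_{\mathcal H}^2$. The map $f\mapsto(F_j)$ extends to an isometry of $\mathcal H$ onto the square-summable sequences of symmetric tensors (Steinwart et al., 2006).

For a polynomial $p(h)=\sum_{j=0}^K\langle C_j,h^{\otimes j}\rangle$ with symmetric $C_j$, define $\|p\|_*=\sum_j\|C_j\|$. Let $p_{\ge3}$ be its part of degree at least three. On the unit ball, $p$ is bounded by $\|p\|_*$ and is $K\|p\|_*$-Lipschitz. A polynomial may be given by its coefficient tensors or as a linear combination of powers of linear forms.

**Theorem 1.** *Let $p$ be a polynomial on $\mathbb R^n$ of degree at most $K$, where $K\ge3$. Suppose that $\|p_{\ge3}\|_*\le\kappa\delta$ and $\|p\|_*\le D\delta$, where $\delta>0$ and $1\le\kappa\le D$. A randomized algorithm finds, with probability at least $1/2$, a unit vector $h$ with $p(h)\ge\max_{\|h'\|=1}p(h')-\delta$. Its running time is a polynomial in the input size times*
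$$\exp\big(O(\kappa K^2\log^{3/2}(KD))\big).$$

**Corollary 1.** *Let $0<\delta\le1$. Each of the following can be computed by a randomized algorithm in time polynomial in the input size times $\exp(O(\delta^{-1}\log^{3/2}(2/\delta)))$:*

*(a) the spectral norm of a real tensor $C$ of fixed order, to error $\delta\|C\|$;*

*(b) the maximum of $\langle a\otimes b,Q(a\otimes b)\rangle$ over complex unit vectors $a,b$, for $Q\succeq0$, to error $\delta\|Q\|$.*

For (b), the exponent of Shi and Wu (2012) is $\delta^{-2}\log(1/\delta)$. The next theorem transfers the improvement to kernel machines.

**Theorem 2.** *Let $f=\sum_{i=1}^ma_ik(x_i,\cdot)$ satisfy $\|f\|_{\mathcal H}\le B$ and $\sum_i|a_i|\le A$, and let $0<\delta\le B\le A$. Given $x$, $\epsilon>0$ and $\beta\in(0,1)$, a randomized algorithm returns $z$ with $\|z-x\|\le\epsilon$ such that, with probability at least $1-\beta$,*
$$f(z)\le\min_{\|z'-x\|\le\epsilon}f(z')+\delta.$$
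*With $\kappa=B\min\{1,\epsilon\}^3/\delta$, its running time is*
$$\mathrm{poly}(d,m)\,\log(2/\beta)\,\exp\big(O((1+\kappa)\log^{7/2}(3A/\delta))\big).$$

All proofs are in the appendix.

### 3.3 Randomized Concave Maximization

#### 3.3.1 A Matrix Seminorm for the Higher-Order Terms

Write $\partial_v$ for the directional derivative. The following lemma is the core of Theorem 1.

**Lemma 1.** *Let $s$ be a polynomial on $\mathbb R^{n_0}$, $n_0\ge2$, all of whose terms have degree between $3$ and $K$. Suppose that $\|\partial_vs\|_*\le\sigma\|v\|$ for all $v$, where $\sigma>0$. In time $n_0^{O(K)}$ one can construct a linear matrix-valued map $Z$ such that the seminorm $\rho(v)=\sqrt K\|Z(v)\|_{\rm op}$ satisfies:*

*(i) $|s(w)-s(w')|\le\rho(w-w')\le\sqrt K\sigma\|w-w'\|$ for $w,w'$ in the unit ball;*

*(ii) $\mathbb E\rho(g)\le\sigma K\sqrt{2\log n_0}$ for a standard Gaussian vector $g$.*

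To see how it is used, ignore $K$ and logarithms and take $\|p\|_*=1$. Guessing the optimizer along the $N$ most influential directions leaves $\sigma\approx N^{-1/2}$. Stopping here gives the quadratic exponent. By (ii), a Gaussian vector with covariance $I/N$ lands within $\rho$-distance $\sigma/\sqrt N\approx1/N$ of the optimizer with probability about $e^{-N/2}$. This second guess costs no more than the first, and the two gains multiply.

#### 3.3.2 The Quadratic Terms

Lemma 1 does not cover quadratic terms. On the sphere, we may subtract a multiple of $\|w\|^2-1$ so that the quadratic part is concave outside an $N$-dimensional space $V$. We guess the coordinates in $V$ and solve a concave problem over the ball. We then return to the sphere along a random direction of $V$. Such a direction is short in $\rho$, and the quadratic part is convex along it.

### 3.4 Algorithm

Scale $p$ so that $\delta=1$. Let $N$ be the least integer $N\ge3$ with
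$$\omega:=2\kappa K^2\sqrt{\log N}/N\le1/100.\tag{5}$$
If $n<2N$, we search a net. Otherwise, write $C[v]$ for the contraction of a tensor with $v$, and define $\Gamma\succeq0$ by
$$v^\top\Gamma v=\sum_{j\ge3,\ C_j\ne0}\|C_j[v]\|^2/\|C_j\|.$$
Order an orthonormal eigenbasis of $\Gamma$ by decreasing eigenvalue. Let $U$ be the span of the first $N$ vectors, and let $E=U^\perp$. Let $\Pi$ project onto the span of the first $\min\{n,N^2\}$ vectors. Set $\bar p=p-p_{\ge3}+p_{\ge3}\circ\Pi$. We repeat Algorithm 1 and keep the output with the largest value of $p$.

**Algorithm 1** (one trial for Theorem 1)

1. Draw $u$ uniformly from the unit ball of $U$, and set $r=\sqrt{1-\|u\|^2}$.
2. For $w\in E$, write $\bar p(u+rw)=q(w)+s(w)$, where $q$ collects the terms of degree at most two. Build $\rho$ for $s$ on $\Pi E$ by Lemma 1 with $\sigma=K\kappa/\sqrt N$. Extend it by $\rho(w)=\rho(\Pi w)$.
3. Let $w^\top Gw$, with $G$ symmetric, be the degree-two part of $q$. Let $V$ be the span of the top $N$ eigenvectors of $G$, and let $\lambda$ be its $N$-th largest eigenvalue. Let $G_+$ be the positive part of $G-\lambda I$.
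4. Independently draw $u'$ uniformly from the unit ball of $V$, $\xi$ uniformly from the unit sphere of $V$, and $\zeta\sim\mathcal N(0,I_E/N)$.
5. Find $w_0$ maximizing the following concave function over the unit ball of $E$, to error $1/10$:
$$\Psi(w)=q(w)+\lambda(1-\|w\|^2)-(w-u')^\top G_+(w-u')-\rho(w-\zeta).$$
6. Among the unit vectors on the line $w_0+\mathbb R\xi$, take $w_1$ with the larger value of $q$. Return $u+rw_1$.

**Algorithm 2** (adversarial training from SDU data)

Set $T=\lceil16B^2/(\pi_c\alpha)^2\rceil$, $\eta=B|\pi_c|/(2\sqrt T)$ and $f_1=0$. For $t=1,\dots,T$:

1. Draw $x_S,x_D,x_U$.
2. For each of these points $x$ and each $y=\pm1$, apply Theorem 2 to $yf_t$ with $\delta=\alpha/4$ and $\beta=\alpha/(8B)$. Call the result $z$, and set $\varphi_t(x,y)=\ell'(yf_t(z))\,y\,k(z,\cdot)$, where $\ell'$ is a subgradient.
3. Let $f_{t+1}$ be the projection of $f_t-\eta\,\mathcal U[\varphi_t]$ onto $\{\|f\|_{\mathcal H}\le B\}$.

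Return $\bar f=T^{-1}\sum_{t\le T}f_t$.

## 4 CONVERGENCE ANALYSIS

The analysis needs one condition, which holds for the hinge and logistic losses.

**Assumption 1.** *(Loss) The function $\ell$ is convex, nonincreasing and 1-Lipschitz.*

**Theorem 3.** *(Global convergence) Under Assumption 1, for every distribution with $\pi_c\ne0$, every $\epsilon>0$ and every $0<\alpha\le B$, Algorithm 2 returns $\bar f$ with $\|\bar f\|_{\mathcal H}\le B$ and*
$$\mathbb ER_\epsilon(\bar f)\le\inf_{\|f\|_{\mathcal H}\le B}R_\epsilon(f)+\alpha.$$
*It uses $O(B^2/(\pi_c\alpha)^2)$ samples. With $\kappa=B\min\{1,\epsilon\}^3/\alpha$, its running time is*
$$\mathrm{poly}(d)\exp\Big(O\Big((1+\kappa)\log^{7/2}\frac{3B}{\alpha|\pi_c|}\Big)\Big).$$

**Remark 1.** The negative SDU weights make the empirical objective non-convex. They do not obstruct global convergence, because each update is unbiased for an approximate subgradient of the convex risk (2).

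## 5 LOWER BOUNDS

In tensor PCA (Montanari and Richard, 2014), one observes $Y=c_0\sqrt n\,v^{\otimes3}+W$. Here $v\in\mathbb R^n$ is a unit vector and $W$ has independent standard Gaussian entries. For a large constant $c_0$, exhaustive search recovers $v$ approximately.

**Assumption 2.** *(Subexponential hardness of tensor PCA) For all constants $c_0>0$ and $\nu\in(0,1)$, there is no randomized algorithm running in time $\exp(O(n^{1-\nu}))$ that, for all large $n$ and every $v$, outputs a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\ge1/2$ with probability at least $1/2$.*

This is the endpoint of the conjectured tradeoff between signal strength and running time. It agrees with the known subexponential algorithms (Wein et al., 2019) and with low-degree lower bounds (Kunisky et al., 2019).

**Theorem 4.** *Suppose Assumption 2 holds, and fix $\nu\in(0,1)$. In each of the following, $\kappa$ cannot be replaced by $\kappa^{1-\nu}$ in the running time, even if the logarithm in the exponent is raised to any fixed power:*

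*(a) Theorem 1, already for cubic forms;*

*(b) Theorem 2, for any fixed radius $\epsilon>0$;*

*(c) Theorem 3 with the hinge loss, for any learner that outputs a kernel expansion of norm at most $B$, even if it is also given labeled samples.*

**Remark 2.** The instances for (c) have inverse-polynomial $\epsilon$, $\alpha$ and $\pi_c$. They show that $\kappa$ is the right exponent in general, but not that it is needed in every parameter regime. Part (c) does not address learners that output other kinds of classifiers.

## 6 CONCLUSION

Gaussian kernel machines can be trained against the actual Euclidean adversary, from SDU data, in time $\mathrm{poly}(d)\exp(\tilde O(1+\kappa))$. The underlying algorithm takes the square root of the exponent for additive polynomial optimization on the sphere. The upper bounds are unconditional, while their optimality rests on Assumption 2. It remains open to prove the matching lower bound from a worst-case hypothesis, and to extend Theorem 4(c) to constant radius and accuracy.

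## References

Awasthi, P., Dutta, A., and Vijayaraghavan, A. (2019). On robustness to adversarial examples and polynomial optimization. *NeurIPS*.

Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., and Tang, E. (2025). Learning the closest product state. *STOC*.

Bernasconi, M. and Malavolta, G. (2026). Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637.

Bhattacharjee, R., Jha, S., and Chaudhuri, K. (2020). Sample complexity of adversarially robust linear classification on separated data. arXiv:2012.10794.

Brandão, F. and Harrow, A. (2015). Estimating operator norms using covering nets. arXiv:1509.05065.

de la Vega, W. F., Karpinski, M., Kannan, R., and Vempala, S. (2005). Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis*, 28.

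Fan, Y., Shi, W., Chang, Y., and Gu, B. (2024). Fast and adversarial robust kernelized SDU learning. *AISTATS*.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Jeronimo, F. G., Wu, P., and Xu, H. (2026). An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594.

Kunisky, D., Wein, A., and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Latała, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*, 34.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. *NeurIPS*.

Montasser, O., Goel, S., Diakonikolas, I., and Srebro, N. (2020). Efficiently learning adversarially robust halfspaces with noise. *ICML*.

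Natarajan, N., Dhillon, I., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.

Ribeiro, A. H., Vävinggren, D., Zachariah, D., Schön, T. B., and Bach, F. (2025). Kernel learning with adversarial features: Numerical efficiency and adaptive regularization. *NeurIPS*.

Shi, Y. and Wu, X. (2012). Epsilon-net method for optimizations over separable states. *ICALP*.

Shimada, T., Bao, H., Sato, I., and Sugiyama, M. (2021). Classification from pairwise similarities/dissimilarities and unlabeled data via empirical risk minimization. *Neural Computation*, 33.

Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.

Vavasis, S. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57.

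Wein, A., El Alaoui, A., and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.

Wu, H., Hu, Z., and Gu, B. (2021). Fast and scalable adversarial training of kernel SVM via doubly stochastic gradients. *AAAI*.

Xu, H., Caramanis, C., and Mannor, S. (2009). Robustness and regularization of support vector machines. *JMLR*, 10.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

# Supplementary Material

Part A discusses earlier work and the sources of our tools. Parts B and C prove the optimization results, Part D proves convergence, and Part E proves the lower bounds.

## A RELATED WORK

### A.1 Adversarial Training

The feature-space relaxation of Xu et al. (2009) underlies the algorithms of Wu et al. (2021), Fan et al. (2024) and Ribeiro et al. (2025). Awasthi et al. (2019) connect robust learning to polynomial optimization and give algorithms up to degree two. Montasser et al. (2020) and Bhattacharjee et al. (2020) reduce robust learning with feature maps to separation or attack oracles. Theorem 2 supplies an approximate attack oracle for the Gaussian kernel.

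Given that oracle, Theorem 3 follows from online gradient descent (Zinkevich, 2003) with unbiased risk estimates, as used for label noise by Natarajan et al. (2013). The proof of Theorem 4(c) follows the principle that separation implies optimization (Grötschel et al., 1988).

### A.2 Polynomial Optimization

The closest results are the additive approximation schemes of de la Vega et al. (2005), Shi and Wu (2012) and Bakshi et al. (2025). Our preprocessing uses the spectral truncation familiar from this line of work, also used recently by Bernasconi and Malavolta (2026). Multiplicative guarantees for general polynomials, such as those of Jeronimo et al. (2026), depend on the dimension.

Brandão and Harrow (2015) use matrix concentration to build small nets for structured operator norm problems. Our Gaussian guess comes from the standard proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Related entropy arguments appear in Latała (2006). Lemma 1 bounds what Eldan (2018) calls gradient complexity, and does so through a computable seminorm. Searching over the non-concave directions of a quadratic follows Vavasis (1992).

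The steps specific to this paper are the reweighting in Lemma 1 and the way the two guesses are combined with a return to the sphere. Together they remove any need for a structural assumption on $p$.

## B PROOF OF THEOREM 1

### B.1 Proof of Lemma 1

We use the following inequality (Tropp, 2015, Theorem 4.1.1). If $d_1\times d_2$ matrices $Z_i$ satisfy $\sum_iZ_iZ_i^\top\preceq\sigma^2I$ and $\sum_iZ_i^\top Z_i\preceq\sigma^2I$, then for independent standard Gaussians $g_i$,
$$\mathbb E\Big\|\sum_ig_iZ_i\Big\|_{\rm op}\le\sigma\sqrt{2\log(d_1+d_2)}.\tag{6}$$

*Proof.* Write $s(w)=\sum_{j=3}^K\langle S_j,w^{\otimes j}\rangle$ with symmetric $S_j$. The hypothesis says that $\sum_jj\|S_j[v]\|\le\sigma\|v\|$.

Let $\mathcal W=\bigoplus_{j=3}^K(\mathbb R^{n_0})^{\otimes(j-2)}$ and $\psi(w)=(w^{\otimes(j-2)})_j\in\mathcal W$. Define a linear map $\Xi$ from $\mathcal W$ to symmetric matrices by $\Xi b=\sum_jjS_j[b_j]$, contracting $j-2$ indices. Then
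$$\partial_vs(w)=w^\top(\Xi\psi(w))v.$$
The hypothesis has two consequences. First, since $j-2\ge1$, for $\|w\|\le1$ we have
$$\|\Xi\psi(w)\|\le\sum_jj\|S_j[w]\|\le\sigma.\tag{7}$$
Second, for every vector $h$, the linear map $b\mapsto(\Xi b)h$ has Frobenius norm
$$\Big(\sum_jj^2\|S_j[h]\|^2\Big)^{1/2}\le\sigma\|h\|.\tag{8}$$

Set $J=(I+\sigma^{-2}\Xi^*\Xi)^{-1/2}$. Then $\|J\|_{\rm op}\le1$ and $\|\Xi Jb\|\le\sigma\|b\|$ for all $b$. By (7), for $\|w\|\le1$,
$$\|J^{-1}\psi(w)\|^2=\|\psi(w)\|^2+\sigma^{-2}\|\Xi\psi(w)\|^2\le K.$$
Define $Z(v):\mathcal W\to\mathbb R^{n_0}$ by $Z(v)b=(\Xi Jb)v$. On the unit ball,
$$|\partial_vs(w)|=|w^\top Z(v)J^{-1}\psi(w)|\le\rho(v).$$
Integrating along a segment gives the first inequality in (i).

Let $Z_i=Z(e_i)$. We have $\sum_i\|Z_ib\|^2=\|\Xi Jb\|^2\le\sigma^2\|b\|^2$. By Cauchy–Schwarz, this also gives the second inequality in (i). Next, $\sum_i\|Z_i^\top h\|^2$ is the squared Frobenius norm of $b\mapsto(\Xi Jb)h$. By (8) and $\|J\|_{\rm op}\le1$, it is at most $\sigma^2\|h\|^2$. Since $n_0+\dim\mathcal W\le n_0^K$, inequality (6) gives (ii). □

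### B.2 Two Auxiliary Lemmas

**Lemma 2.** *Let $\mathbb R^n=U\oplus E$ be an orthogonal decomposition, and let $u\in U$ and $r\ge0$ satisfy $\|u\|^2+r^2\le1$. For every polynomial $p$, the polynomial $w\mapsto p(u+rw)$ on $E$ has $\|\cdot\|_*$-norm at most $\|p\|_*$.*

*Proof.* It suffices to treat $p(h)=\langle C,h^{\otimes j}\rangle$. Let $C^{(i)}$ be the block of $C$ in $U^{\otimes(j-i)}\otimes E^{\otimes i}$. By symmetry, $\|C\|^2=\sum_i\binom ji\|C^{(i)}\|^2$. By the binomial expansion and Cauchy–Schwarz, the norm in question is at most
$$\sum_i\binom ji\|u\|^{j-i}r^i\|C^{(i)}\|\le(\|u\|^2+r^2)^{j/2}\|C\|.\qquad\square$$

**Lemma 3.** *In the notation of Section 3.4, $|p-\bar p|\le K\kappa/N$ on the unit ball. For every $u$, the polynomial $s$ depends only on $\Pi w$, and*
$$\|q\|_*\le D,\qquad\|\partial_vs\|_*\le K\kappa\|v\|/\sqrt N\quad(v\in E).$$

*Proof.* We have $\operatorname{tr}\Gamma=\|p_{\ge3}\|_*\le\kappa$. If $v$ is orthogonal to the first $i$ eigenvectors, then $v^\top\Gamma v\le\kappa\|v\|^2/i$. By Cauchy–Schwarz,
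$$\|\partial_vp_{\ge3}\|_*=\sum_{j\ge3}j\|C_j[v]\|\le K\sqrt{\kappa\,v^\top\Gamma v}\le K\kappa\|v\|/\sqrt i.\tag{9}$$
If $n\le N^2$, then $\bar p=p$. Otherwise, apply (9) with $i=N^2$ and $v=h-\Pi h$, and integrate from $\Pi h$ to $h$. This proves the first claim.

The projection $\Pi$ fixes $U$ and preserves $E$, and composing with it does not increase $\|\cdot\|_*$. Lemma 2 therefore gives $\|q\|_*\le\|\bar p\|_*\le D$. The polynomial $s$ is the part of $p_{\ge3}(u+r\Pi w)$ of degree at least three. Hence $\partial_vs$ is the part of $r(\partial_{\Pi v}p_{\ge3})(u+r\Pi w)$ of degree at least two. Lemma 2 and (9) with $i=N$ finish the proof. □

### B.3 Proof of Theorem 1

*Proof.* Put $L=\log(KD)$. By (5), $N=O(\kappa K^2\sqrt L)$. If $n<2N$, a net of the sphere with mesh $1/(KD)$ can be searched in time $\exp(O(NL))$ times a polynomial, and this suffices. Assume $n\ge2N$.

Write a maximizer as $h^*=u^*+r^*w^*$, with $u^*\in U$, $r^*\ge0$ and $w^*\in E$ a unit vector. Let $\theta=(30KD)^{-2}$, and let $\Pi_V$ be the projection onto $V$. Call a trial *good* if
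$$\|u-u^*\|\le\theta,\qquad\|u'-\Pi_Vw^*\|\le\theta,\qquad\rho(\zeta-w^*)\le2\omega,\qquad\rho(\xi)\le4\omega.$$

**Step 1: The probability of a good trial.** The first condition has probability at least $(\theta/2)^N$. Given $u$, the other three are independent, and the second also has probability at least $(\theta/2)^N$.

We have $N\le\dim\Pi E\le N^2$. By Lemmas 1 and 3, a standard Gaussian $g$ in $E$ satisfies $\mathbb E\rho(g)\le\sqrt N\omega$. By Markov's inequality, the symmetric set $\mathcal S=\{\rho\le2\omega\}$ contains $\zeta$ with probability at least $1/2$. A change of variables and symmetry give
$$\Pr(\zeta\in w^*+\mathcal S)=e^{-N/2}\,\mathbb E\big[1_{\mathcal S}(\zeta)\cosh(N\langle w^*,\zeta\rangle)\big]\ge\tfrac12e^{-N/2}.$$

By Jensen's inequality, $\mathbb E\rho(\Pi_Vg)\le\mathbb E\rho(g)$. The direction of $\Pi_Vg$ is distributed as $\xi$ and is independent of its length, whose mean is at least $\sqrt N/2$. Thus $\mathbb E\rho(\xi)\le2\omega$, and the fourth condition has probability at least $1/2$.

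A trial is therefore good with probability at least $\frac14e^{-N/2}(\theta/2)^{2N}=\exp(-O(NL))$.

**Step 2: A good trial succeeds.** Let $Q(w)=q(w)+\lambda(1-\|w\|^2)$, which equals $q$ on the sphere. The matrix $G_+$ vanishes on $V^\perp$, and $0\preceq G_+\preceq2DI$. Comparing $w_0$ with $w^*$ gives
$$Q(w_0)-\rho(w_0-\zeta)\ge\Psi(w_0)\ge\Psi(w^*)-\tfrac1{10}\ge q(w^*)-2D\theta^2-2\omega-\tfrac1{10}.$$
Lemma 1(i) and the triangle inequality give
$$s(w_0)+\rho(w_0-\zeta)\ge s(w^*)-2\omega.$$

The function $Q$ is convex along $w_0+\mathbb R\xi$, because $\xi^\top(G-\lambda I)\xi\ge0$. The point $w_0$ lies between the intersections of this line with the sphere, so $q(w_1)\ge Q(w_0)$. Also $w_1-w_0=t\xi$ with $|t|\le2$, so $s(w_1)\ge s(w_0)-8\omega$. Adding these inequalities,
$$\bar p(u+rw_1)\ge\bar p(u+rw^*)-2D\theta^2-12\omega-\tfrac1{10}.$$

Finally, $|r-r^*|\le\sqrt{2\theta}$, so $\|u+rw^*-h^*\|\le3\sqrt\theta=1/(10KD)$. The Lipschitz bound for $p$ and Lemma 3 yield
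$$p(u+rw_1)\ge p(h^*)-\tfrac15-2D\theta^2-12\omega-2K\kappa/N\ge p(h^*)-1.$$

**Step 3: Running time.** The matrix $\Gamma$ is computable in polynomial time in either input format. Indeed, if $C_j=\sum_ib_iz_i^{\otimes j}$, then
$$\|C_j[v]\|^2=\sum_{i,l}b_ib_l\langle z_i,z_l\rangle^{j-1}\langle z_i,v\rangle\langle z_l,v\rangle.$$
In the eigenbasis, each tensor of $p_{\ge3}\circ\Pi$ has at most $N^{2K}=\exp(O(KL))$ entries.

The function $\Psi$ is concave because $G-\lambda I-G_+\preceq0$. It is $\mathrm{poly}(K,D)$-Lipschitz on the ball, so projected subgradient ascent finds $w_0$ in $\mathrm{poly}(K,D)$ iterations. Running $\exp(O(NL))$ trials gives the stated time and success probability. □

### B.4 Proof of Corollary 1

*Proof.* For a tensor of order $j$, apply Theorem 1 to $p(h_1,\dots,h_j)=\langle C,h_1\otimes\dots\otimes h_j\rangle$, with error $j^{-j/2}\delta\|C\|$. Here $\|p\|_*\le\|C\|$. By the inequality of arithmetic and geometric means, the maximum of $p$ on the sphere is $j^{-j/2}$ times the spectral norm.

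For (b), view the objective as a real quartic in the real and imaginary parts of $(a,b)$. Its $\|\cdot\|_*$-norm is at most $4\|Q\|$. Its maximum on the sphere is one quarter of the required value. □

## C PROOF OF THEOREM 2

*Proof.* Let $z^*$ minimize $f$ on the attack ball, and put $r_0=\sqrt{2\log(8A/\delta)}$.

**Step 1: Localization.** At distance at least $r_0$ from all the $x_i$, we have $|f|\le\delta/8$. If $z^*$ is such a point, move from it toward $x$ until the distance to some $x_i$ equals $r_0$, or until $x$ is reached. In every case, the ball contains a point $z_1$ with $f(z_1)\le f(z^*)+\delta/4$ that either equals $x$ or is within $r_0$ of some $x_i$. We keep $x$ as a candidate and treat the second case.

**Step 2: Reduction to spheres.** Let $e_i$ be the unit vector from $x$ toward $x_i$, chosen arbitrarily if the two coincide. Write $z_1=x+te_i+rh$, with $r\ge0$ and $h\perp e_i$ a unit vector. Round $t$ and $r$ toward zero to multiples of $\tau=\delta/(8B)$. The point stays in the ball, and $f$ changes by at most $\delta/4$. The rounded values satisfy
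$$0\le r\le r_0,\qquad\big|t-\|x_i-x\|\big|\le r_0+\tau,\qquad t^2+r^2\le\epsilon^2.$$
We enumerate all $O(m(r_0/\tau)^2)$ such triples $(i,t,r)$. Each defines a sphere $\{c+rh:h\perp e_i,\ \|h\|=1\}$, with $c=x+te_i$, that lies in the attack ball. One of these spheres contains a point of value at most $f(z^*)+\delta/2$.

**Step 3: Optimization on a sphere.** Let $X$ be a Poisson variable with mean $r^2$. For unit $h$, expansion (4) reads
$$f(c+rh)=\sum_j\sqrt{\Pr(X=j)}\,\langle F_j,h^{\otimes j}\rangle.$$
By Cauchy–Schwarz, the terms with degrees in a set $\mathcal J$ have total coefficient norm at most $B\sqrt{\Pr(X\in\mathcal J)}$. Restricting to $e_i^\perp$ does not increase this norm. We also have
$$\Pr(X\ge3)\le\min\{1,r^6/6\},\qquad\Pr(X>K)\le2^{-K}\mathbb E2^X=2^{-K}e^{r^2}.$$
Truncating at degree $K=\lceil3r_0^2\rceil$ therefore changes the value by at most $\delta/8$. The truncation $p$ is a linear combination of powers of linear forms, with $\|p\|_*\le B$ and $\|p_{\ge3}\|_*\le\kappa\delta$.

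Apply Theorem 1 to $-p$ with error $\delta/4$, with $D=4B/\delta$, and with $\max\{1,4\kappa\}$ in place of $\kappa$. Repeat $\lceil\log_2(1/\beta)\rceil$ times on each sphere, and return the candidate with the smallest value of $f$. With probability at least $1-\beta$, the total error is at most $\delta/2+2(\delta/8)+\delta/4=\delta$. Both $K$ and $\log(KD)$ are $O(\log(3A/\delta))$, which gives the running time. □

## D CONVERGENCE ANALYSIS

We use the regret bound of Zinkevich (2003). In a Hilbert space, projected steps $f_{t+1}=\mathrm{Proj}(f_t-\eta\nabla_t)$ on a closed convex set satisfy, for every $f$ in that set,
$$\sum_{t\le T}\langle\nabla_t,f_t-f\rangle\le\frac{\|f_1-f\|^2}{2\eta}+\frac\eta2\sum_{t\le T}\|\nabla_t\|^2.\tag{10}$$

*Proof of Theorem 3.* Let $\nabla_t=\mathcal U[\varphi_t]$. Its RKHS norm and the sum of its absolute coefficients are both at most $2/|\pi_c|$. Projection only shrinks coefficients. Hence $f_t$ has at most $6T$ terms, with absolute coefficient sum at most $A=B\sqrt T$. Theorem 2 now gives the running time.

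Fix $f$ with $\|f\|_{\mathcal H}\le B$, and let $z$ be the attack point for $(x,y)$. By convexity,
$$\langle\varphi_t(x,y),f_t-f\rangle_{\mathcal H}\ge\ell(yf_t(z))-\ell(yf(z)).$$
The loss $\ell(yf(z))$ is at most the robust loss of $f$ at $(x,y)$. The mean of $\ell(yf_t(z))$ over the attack's randomness is at least the robust loss of $f_t$ minus $\delta+2B\beta=\alpha/2$. Applying (1),
$$\mathbb E[\langle\nabla_t,f_t-f\rangle_{\mathcal H}\mid f_t]\ge R_\epsilon(f_t)-R_\epsilon(f)-\alpha/2.$$
By (10), the average of these inner products is at most $2B/(|\pi_c|\sqrt T)\le\alpha/2$. Since $R_\epsilon$ is convex, $\mathbb ER_\epsilon(\bar f)\le R_\epsilon(f)+\alpha$. □

## E PROOF OF THEOREM 4

Take $d=n$ large, and use expansion (4) at $c=0$. For a symmetric third-order tensor $M$, define
$$\|M\|_{\rm inj}=\max_{\|h\|\le1}\langle M,h^{\otimes3}\rangle,\qquad g_M(h)=e^{-\|h\|^2/2}\langle M,h^{\otimes3}\rangle/\sqrt6.$$
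Then $\|g_M\|_{\mathcal H}=\|M\|$ and $\langle f,g_M\rangle_{\mathcal H}=\langle F_3,M\rangle$.

### E.1 Encoding a Tensor as a Training Problem

**Lemma 4.** *If $\|M\|\le1$, one can compute in polynomial time an expansion $\tilde g_M=\sum_lb_lk(z_l,\cdot)$ with $\sum_lb_l=0$, $\sum_l|b_l|\le n^8$ and $\|\tilde g_M-g_M\|_{\mathcal H}=O(n^{-2})$.*

*Proof.* Let $t=n^{-2}$, and let $e_1,\dots,e_n$ be the standard basis. For each index triple $I=(i_1,i_2,i_3)$ and each $\varsigma\in\{\pm1\}^3$, use
$$z=t(\varsigma_1e_{i_1}+\varsigma_2e_{i_2}+\varsigma_3e_{i_3}),\qquad b=\frac{M_I\,\varsigma_1\varsigma_2\varsigma_3\,e^{\|z\|^2/2}}{8\sqrt6\,t^3}.$$
Opposite sign vectors have opposite coefficients, so $\sum b_l=0$. The bound on $\sum|b_l|$ follows from $\sum_I|M_I|\le n^{3/2}$.

Summing over signs in (4) gives $F_0=F_1=F_2=F_4=0$ and $F_3=M$. For $j\ge5$, we have $\|F_j\|\le n^{3/2}(3t)^j/t^3$. The error is therefore $O(n^{3/2}t^2)$. □

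Set $\epsilon=n^{-10}$. Let $\mathcal D_M$ put mass $\epsilon^3|b_l|/40$ on $(z_l,\operatorname{sign}b_l)$. Split the remaining mass $\mu\in[1/2,1]$ equally between $(0,+1)$ and $(0,-1)$. With $R_\epsilon$ the robust hinge risk under $\mathcal D_M$, define $\Phi_M(f)=40(1-R_\epsilon(f))/\epsilon^3$.

**Lemma 5.** *Uniformly over $\|f\|_{\mathcal H}\le1$ and symmetric $M,S$ of norm at most one,*
$$\Phi_M(f)\le\langle F_3,M\rangle-\|F_3\|_{\rm inj}+O(n^{-2}),\qquad\Phi_M(g_S)\ge\langle S,M\rangle-20\|S\|_{\rm inj}-O(n^{-2}).$$

*Proof.* Since $|f|\le1$, the hinge loss equals $1-yf$. Let $\operatorname{osc}(f)$ be the maximum minus the minimum of $f$ on the $\epsilon$-ball at the origin. An attack changes $f(z_l)$ by at most $\epsilon$, and $\epsilon\sum|b_l|\le n^{-2}$. By Lemma 4,
$$\Phi_M(f)=\langle F_3,M\rangle-20\mu\operatorname{osc}(f)/\epsilon^3+O(n^{-2}).$$
The second claim follows from $\operatorname{osc}(g_S)\le\epsilon^3\|S\|_{\rm inj}$.

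For the first, fix a unit vector $h$. For $0<t\le\epsilon$, the function
$$o(t)=\tfrac12e^{t^2/2}\big(f(th)-f(-th)\big)=t\langle F_1,h\rangle+t^3\langle F_3,h^{\otimes3}\rangle/\sqrt6+O(t^5)$$
satisfies $|o(t)|\le\operatorname{osc}(f)$. Consequently,
$$3\operatorname{osc}(f)\ge o(\epsilon)-2o(\epsilon/2)=\frac{3\epsilon^3}{4\sqrt6}\langle F_3,h^{\otimes3}\rangle+O(\epsilon^5).$$
Maximize over $h$, and use $4\sqrt6\le10\le20\mu$. □

### E.2 The Reductions

*Proof of Theorem 4.* Take $c_0=10^4$, and replace $Y$ and $W$ by their symmetrizations. For unit vectors, $\|h^{\otimes3}-h'^{\otimes3}\|^2\le3\|h-h'\|^2$. The Sudakov–Fernique inequality thus gives $\mathbb E\|W\|_{\rm inj}\le\sqrt{3n}$. By Gaussian concentration, with probability tending to one,
$$\|W\|_{\rm inj}\le2\sqrt n,\qquad\|W\|\le2n^{3/2},\qquad\|Y\|\le3n^{3/2}.$$
Fix such a $W$. Each reduction below makes polynomially many calls with $\kappa=O(n)$, and all other parameters lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. An improved algorithm would therefore recover $v$ in time $\exp(n^{1-\nu}\mathrm{polylog}\,n)$, contradicting Assumption 2.

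**(a)** Maximize $\langle Y,h^{\otimes3}\rangle$ with $\delta=\sqrt n$ and $\kappa=D=3n$, keeping the better of two runs. With probability at least $3/4$, the output satisfies
$$\langle Y,h^{\otimes3}\rangle\ge\|Y\|_{\rm inj}-\sqrt n.\tag{11}$$
This implies $\langle v,h\rangle^3\ge1-5/c_0$.

**(b)** For the given fixed radius $\epsilon$, let $c_\epsilon=\max_{0\le t\le\epsilon}t^3e^{-t^2/2}/\sqrt6$. Put $M=Y/(3n^{3/2})$. The maximum of $g_M$ on the $\epsilon$-ball is $c_\epsilon\|M\|_{\rm inj}$.

Attack $-\tilde g_M$ at the origin with $B=2$, $A=n^8$, $\delta=c_\epsilon/(6n)$ and $\beta=1/4$. By Lemma 4, a successful output $z$ satisfies $g_M(z)\ge c_\epsilon(\|M\|_{\rm inj}-1/(3n))>0$. Hence $h=z/\|z\|$ satisfies (11).

**(c)** Take $B=1$, $\epsilon=n^{-10}$ and $\alpha=\epsilon^3/(40n)$, so that $\kappa=40n$. The distribution $\mathcal D_M$ has equal class priors. Before running the learner, move mass $\alpha/2$ from $(0,-1)$ to $(0,+1)$. This makes $\pi_c=\alpha$ and changes every risk by at most $\alpha$. We can generate both labeled and SDU samples from the resulting finite distribution.

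The output $\hat f$ has expected excess risk at most $3\alpha$ under $\mathcal D_M$. Equivalently,
$$\mathbb E\Phi_M(\hat f)\ge\sup_{\|f\|_{\mathcal H}\le1}\Phi_M(f)-3/n.\tag{12}$$
We compute its third tensor $\hat F_3$ from (4), and note that $\|\hat F_3\|\le1$.

The convex set
$$\mathcal C=\{M\text{ symmetric}:\|M\|\le1,\ \langle Y,M\rangle\ge(c_0-2)\sqrt n\}$$
contains $v^{\otimes3}$. For $M\in\mathcal C$, let $\Delta(M)=1-\langle M,v^{\otimes3}\rangle\ge0$. Then $\langle W,M\rangle\ge(c_0\Delta(M)-2)\sqrt n$. With $S=W/(2n^{3/2})$, Lemma 5 gives
$$\Phi_M(g_S)\ge\big(c_0\Delta(M)/2-21\big)/n-O(n^{-2}).$$
Combine this with (12), the first inequality of Lemma 5, and $\|\hat F_3\|_{\rm inj}\ge\langle\hat F_3,v^{\otimes3}\rangle$. For large $n$, we obtain
$$\mathbb E\langle\hat F_3,M-v^{\otimes3}\rangle\ge\big(c_0\Delta(M)/2-25\big)/n.\tag{13}$$

Start from any $M_1\in\mathcal C$. For $t=1,\dots,n^2$, train on the instance for $M_t$ and let $M_{t+1}$ be the projection of $M_t-\hat F_3/n$ onto $\mathcal C$. This projection is explicit, since $\mathcal C$ is a ball intersected with a half-space. By (10), the average of $\langle\hat F_3,M_t-v^{\otimes3}\rangle$ is at most $3/n$. By (13), the average iterate $\bar M$ satisfies $\mathbb E\Delta(\bar M)\le56/c_0$. Markov's inequality gives $\langle\bar M,v^{\otimes3}\rangle\ge0.9$ with probability at least $0.9$.

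On this event, the quadratic form $h\mapsto\|\bar M[h]\|^2$ has trace at most one and value at least $0.81$ at $v$. All its eigenvalues except the largest are therefore at most $0.19$. Its top eigenvector $\hat v$ satisfies $\langle\hat v,v\rangle^2\ge0.62$, which completes the reduction. □
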